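\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\vec}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\A}{\vec{A}}
\newcommand{\M}{\vec{M}}
\newcommand{\I}{\vec{I}}
\newcommand{\Ml}{\vec{M}_\lambda}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\nnz}{\operatorname{nnz}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

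\title{On fast principal component regression by minibatch momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component regression is a close relative of ridge regression, but the known high-accuracy algorithms for it are much slower.
They either make a number of passes over the data inversely proportional to the relative gap $\gamma$ at the threshold, or lose an extra factor $\sqrt{\kappa}$ in the condition number.
We give an algorithm that avoids both losses.
We also show that, for every $n\times d$ matrix $\A$ and most thresholds $\lambda$, the gap need not multiply the size of the data at all: time $\Ot(\nnz(\A)+d\,d_\lambda/\gamma+d_\lambda^\omega)$ suffices, where $d_\lambda$ is the effective dimension.
For most thresholds this gives the exact solution, to high accuracy and with no gap assumption, in time $\Ot(\nnz(\A)+d\,d_\lambda^2)$.
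The algorithm is a momentum method with a fresh minibatch at every step.
The analysis block diagonalizes its mean transition matrix and weighs the minibatch variance against the damping in each block separately.
\end{abstract}

\section{Introduction}

Ridge regression and principal component regression (PCR) are the two classical ways of regularizing a least squares problem.
The first shrinks the directions of small variance and the second discards them.
Sketching and variance reduction solve ridge regression to high accuracy in a few passes over the data, plus work on a small subsample.
No comparable guarantee is known for PCR with a sharp cutoff.
Our goal is to provide one.

Let $\A$ be an $n\times d$ matrix with rows $\vec{a}_j^\T$ and $N$ nonzero entries, and write $\M=\A^\T\A$ and $\Ml=\M+\lambda\I$.
Given a vector $\vec{b}$ and a threshold $0<\lambda\le\|\A\|^2$, PCR asks for
\begin{equation}\label{eqn:pcr}
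  \vec{x}_\lambda=\vec{\Pi}_\lambda\A^\dagger\vec{b},
\end{equation}
where $\vec{\Pi}_\lambda$ projects onto the eigenvectors of $\M$ with eigenvalue at least $\lambda$.
The choice $\vec{b}=\A\vec{v}$ gives principal component projection, $\vec{x}_\lambda=\vec{\Pi}_\lambda\vec{v}$.
Methods that avoid computing the eigenvectors soften the cutoff in a window of relative width $\gamma$.

\begin{definition}\label{def:solution}
Let $\gamma,\epsilon\in(0,1/2]$.
A \emph{$(\gamma,\epsilon)$-filter} is a function $f:[0,\infty)\to[0,1]$ with $f(x)\ge1-\epsilon$ for $x\ge(1+\gamma)\lambda$ and $f(x)\le\epsilon\sqrt{x/\lambda}$ for $x\le(1-\gamma)\lambda$.
A vector $\vec{x}$ is a \emph{$(\gamma,\epsilon)$-solution} of \eqref{eqn:pcr} if $\|\vec{x}-f(\M)\A^\dagger\vec{b}\|_{\Ml}\le\epsilon\|\vec{b}\|$ for some such filter.
\end{definition}

\begin{remark}
By the singular value decomposition, a $(\gamma,\epsilon)$-solution satisfies
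\[
 \|\A\vec{x}-\vec{b}\|\le\|\A\vec{x}_{(1+\gamma)\lambda}-\vec{b}\|+2\epsilon\|\vec{b}\|,
 \qquad
 \sqrt{\lambda}\,\|(\I-\vec{\Pi}_{(1-\gamma)\lambda})\vec{x}\|\le2\epsilon\|\vec{b}\|.
\]
If $\vec{b}=\A\vec{v}$, then also $\|\vec{x}-f(\M)\vec{v}\|\le\epsilon\|\A\|\|\vec{v}\|/\sqrt\lambda$.
Up to a rescaling of $\epsilon$, which enters our costs only through logarithms, these are the usual guarantees for regression and projection \citep{allenzhu2017}.
\end{remark}

Set $\kappa=\|\A\|^2/\lambda$ and $\kappa_\F=\|\A\|_\F^2/\lambda$.
Accelerated stochastic methods solve a ridge regression problem in time $\Ot(N+\sqrt{Nd\kappa_\F})$.
For PCR, the bounds of \citet{allenzhu2017} and \citet{jin2019} are, respectively,
\begin{equation}\label{eqn:prior}
  \Ot\bigg(\frac{N+\sqrt{Nd\kappa_\F}}{\gamma}\bigg)
  \qquad\text{and}\qquad
  \Ot\bigg(N+\sqrt{\kappa}\cdot\frac{\sqrt{Nd\kappa_\F}}{\gamma}\bigg).
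\end{equation}
These are incomparable, and they leave two questions open.
Can one algorithm have the better term of each?
More fundamentally, must $1/\gamma$ multiply a power of $N$ at all, if the dependence on $1/\gamma$ is to stay linear?

\subsection{Contributions}

We answer the first question for every threshold and the second for most thresholds.
Let $d_\lambda=\operatorname{tr}(\M\Ml^{-1})\le\min\{d,\kappa_\F\}$ be the effective dimension.
In simplified form, our results are as follows.

\begin{theorem}\label{thm:informal}
Let $\A$ be any matrix and let $0<\lambda_0\le\|\A\|^2$.
The following can be computed with probability at least $0.9$.
\begin{enumerate}
\item[(a)] For every $\lambda$, a $(\gamma,\epsilon)$-solution in time $\Ot(N+\sqrt{Nd\kappa_\F}/\gamma)$.
\item[(b)] For each $\gamma$ and $99\%$ of $\lambda\in[\lambda_0/2,\lambda_0]$, a $(\gamma,\epsilon)$-solution in time $\Ot(N+d\,d_\lambda/\gamma+d_\lambda^\omega)$.
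\item[(c)] For $98\%$ of $\lambda\in[\lambda_0/2,\lambda_0]$, a vector $\vec{x}$ with $\|\vec{x}-\vec{x}_\lambda\|_{\Ml}\le\epsilon\|\vec{b}\|$ in time $\Ot(N+d\,d_\lambda^2)$.
\end{enumerate}
\end{theorem}

All three follow from one instance-dependent bound, Theorem~\ref{thm:main}.
Corollaries~\ref{cor:worst}, \ref{cor:typical} and~\ref{cor:exact} give versions that are sharper for sparse rows.

\begin{remark}
The threshold is a regularization parameter.
If it matters only up to a factor of two, it can be drawn at random, and (b) and (c) then apply to every matrix.
The bound in (c) is also the cost of one ridge regression by sketching and preconditioning with classical matrix multiplication.
For the Laplacian of a weighted graph on $d$ vertices, the same argument gives spectral projections, and solutions of indefinite shifted systems, in time $\Ot(d^2)$ for most shifts (Corollary~\ref{cor:graph}).
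\end{remark}

We build on the analysis of minibatch heavy ball momentum by \citet{bollapragada2022}.
They view that method as a product of independent transition matrices and pass to the eigenbasis of the mean.
The deterministic rate then survives as long as the variance added in a step is below the damping in a step.
We apply this principle to the indefinite systems that arise in PCR.

In the heavy ball regime every eigenvector is damped at the same rate, which here would be about $\gamma$ and would call for batches of $d_\lambda/\gamma$ rows.
We use logarithmically many momentum parameters at once.
An eigenvector at relative distance $h$ from the threshold then amplifies variance by only $\Ot(1/(|h|+\gamma))$.
Once rows are sampled with matching weights, batches of $\Ot(d_\lambda)$ rows suffice at a typical threshold, however small $\gamma$ is.

\subsection{Literature Review}

Table~\ref{tab:compare} lists the running times of high-accuracy methods for \eqref{eqn:pcr} that do not compute principal components.

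\begin{table}[ht]
\centering
\caption{Running times for PCR, without logarithmic factors. Here $t_{\rm ridge}\ge N$ is the cost of a ridge regression on the full matrix.}
\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
time & thresholds & reference\\
\midrule
$t_{\rm ridge}/\gamma^2$ & all & \citet{frostig2016}\\
$t_{\rm ridge}/\gamma$ & all & \citet{allenzhu2017}, \citet{musco2018}\\
$N+\sqrt{\kappa}\sqrt{Nd\kappa_\F}/\gamma$ & all & \citet{jin2019}\\
$N+\sqrt{Nd\kappa_\F}/\gamma$ & all & Corollary~\ref{cor:worst}\\
$N+d\,d_\lambda/\gamma+d_\lambda^\omega$ & most & Corollary~\ref{cor:typical}\\
$N+d\,d_\lambda^2$ (sharp cutoff) & most & Corollary~\ref{cor:exact}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Principal component regression.}
\citet{frostig2016} reduced PCR to a sequence of ridge regressions, and \citet{allenzhu2017} and \citet{musco2018} shortened the sequence to length $\Ot(1/\gamma)$.
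Faster ridge solvers, such as that of \citet{derezinski2025}, can be substituted, but the cost remains at least $N/\gamma$.
The closest work to ours is \citet{jin2019}.
They approximate the cutoff by a rational function and solve the resulting nonsymmetric systems by variance reduction.
We take this reduction from them and replace the solver.
Applying PCR to a single sketch \citep{moryosef2019} needs a sketch of size polynomial in $1/\gamma$ and $1/\epsilon$.
Our bounds are of most interest for tall matrices; when $n$ is close to $d$ and $\gamma$ is tiny, a full eigendecomposition can be faster.

\paragraph{Stochastic momentum.}
Three-term recurrences with independent samples were also studied by \citet{desa2018} for the top eigenvector and by \citet{adams2018} for spectral densities.
Combining several momentum buffers was proposed by \citet{lucas2019} under the name aggregated momentum.
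\citet{yarotsky2025} designs stochastic methods with long memory for positive definite problems by working in the complex plane.
We measure the amplification of variance by the $\ell_2$ norm of an impulse response, as is classical in stochastic control \citep{willems1971}.
This takes the place of the matrix product inequality used by \citet{bollapragada2022}.
Our outer loop is an inexact proximal step of the kind used for saddle point problems by \citet{palaniappan2016} and \citet{carmon2019}.

\paragraph{Leverage scores.}
Our sampling weights are a version of ridge leverage scores \citep{alaoui2015,cohen2017} localized at the threshold.
Their sum resembles the relative rank of \citet{jirak2023}.
To estimate them we use the random projections of \citet{spielman2011} and a halving scheme modeled on \citet{kapralov2014}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\vec{x}\|_{\vec{P}}^2=\vec{x}^*\vec{P}\vec{x}$, and $|\vec{H}|=(\vec{H}^2)^{1/2}$ for symmetric $\vec{H}$.
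Time is the number of operations in exact arithmetic, and $k\times k$ matrices can be multiplied and inverted in time $O(k^\omega)$ with $\omega\le3$.
A \emph{pass} is a product of $\A$ or $\A^\T$ with a vector.
The symbol $\Ot$ hides powers of the logarithms of $n$, $d$, $\kappa_\F$ and the reciprocals of the gap and accuracy parameters.
We assume $\A$ has no zero row or column, so $N\ge\max\{n,d\}$.

The ridge leverage scores and, for $\tau>0$, the \emph{threshold leverage scores} are
\[
 \ell_j=\vec{a}_j^\T\Ml^{-1}\vec{a}_j,
 \qquad
 \ell_j(\tau)=\vec{a}_j^\T\big(|\M-\lambda\I|+\tau\Ml\big)^{-1}\vec{a}_j .
\]
The sizes of samples drawn according to these scores are measured by
\[
 s_\lambda=d+\sum_j\ell_j\nnz(\vec{a}_j),
 \qquad
 s(\tau)=d+\sum_j\ell_j(\tau)\nnz(\vec{a}_j).
\]
Since $\ell_j\le1$ and $\sum_j\ell_j=d_\lambda\ge1/2$, we have $s_\lambda\le\min\{2N,3d\,d_\lambda\}$.
The function $\ell_j(\tau)$ is nonincreasing, $\tau\ell_j(\tau)$ is nondecreasing, and
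\begin{equation}\label{eqn:score_range}
 \ell_j/(1+\tau)\le\ell_j(\tau)\le\ell_j/\tau .
\end{equation}

\section{Preliminaries}

This section reduces PCR to shifted linear systems, analyzes our momentum recurrence without noise, and collects the preconditioners we need.

\subsection{Reduction to shifted systems}

For $\eta>0$ define
\[
 \vec{K}_\eta=\eta\Ml+\ii(\M-\lambda\I)=\Ml(\eta\I+\ii\vec{X}),
 \qquad \vec{X}=(\M-\lambda\I)\Ml^{-1}.
\]
Note that $\|\vec{X}\|\le1$.
We use a rational function of the type introduced by \citet{newman1964}, because its poles and residues are easy to bound.

\begin{lemma}\label{lem:filter}
There are a $(\gamma,\epsilon)$-filter $f$, an integer $q=O(\log(1/\gamma)\log(1/\epsilon))$, real numbers $\eta_\nu=\Omega(\gamma/\log(1/\epsilon))$, and complex numbers $\mu_\nu$ with $|\mu_\nu|\le2\eta_\nu$, such that
\begin{equation}\label{eqn:partial}
 f(\M)\A^\dagger\vec{b}=\sum_{\nu=1}^q\Re\big(\mu_\nu\vec{K}_{\eta_\nu}^{-1}\A^\T\vec{b}\big).
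\end{equation}
\end{lemma}

\begin{proof}
Let $\Xi$ consist of $1,1/2,1/4,\ldots$, down to the first term that is at most $\gamma/3$.
Let $m$ be the least even integer with $3^{-m}\le\epsilon^2$, and put
\[
 p(t)=\prod_{\xi\in\Xi}(t+\xi)^m,\qquad
 f(x)=\frac{p(t)}{p(t)+p(-t)}\quad\text{where}\quad t=\frac{x-\lambda}{x+\lambda}.
\]
Since $m$ is even, $0\le f\le1$.
Both $1-f(x)$ for $x\ge\lambda$ and $f(x)$ for $x\le\lambda$ are at most
\[
 \prod_{\xi\in\Xi}\bigg(\frac{\xi-|t|}{\xi+|t|}\bigg)^m,
\]
a product of factors in $[0,1]$.
If $|x-\lambda|\ge\gamma\lambda$, then $\gamma/3\le|t|\le1$.
Some $\xi$ then satisfies $\xi\le|t|\le2\xi$, and its factor is at most $\epsilon^2$.
If $x\le\lambda$, the factor for $\xi=1$ is $(x/\lambda)^m\le x/\lambda$.
As $\min\{\epsilon^2,x/\lambda\}\le\epsilon\sqrt{x/\lambda}$, the function $f$ is a filter.

Let $r(t)=(p(t)-p(-t))/(p(t)+p(-t))$ and $q=m|\Xi|/2$.
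Then $r(\ii\eta)=\ii\tan\theta(\eta)$, where $\theta(\eta)=m\sum_\xi\arctan(\eta/\xi)$ increases from $0$ to $q\pi$ on $[0,\infty)$.
Define $\eta_\nu$ by $\theta(\eta_\nu)=(\nu-\frac12)\pi$.
The points $\pm\ii\eta_\nu$ are all $2q$ roots of the denominator, the residues there are $c_\nu=1/\theta'(\eta_\nu)>0$, and $r$ vanishes at infinity.
Hence, for real $t$,
\[
 r(t)=\sum_\nu\frac{2c_\nu t}{t^2+\eta_\nu^2}=\sum_\nu\Re\frac{2c_\nu}{t-\ii\eta_\nu}.
\]
From $r(\eta_\nu)\le1$ we get $c_\nu\le\eta_\nu$.
From $\theta(\eta)\le12m\eta/\gamma$ we get $\eta_\nu\ge\gamma/(8m)$.
Finally $r(-1)=-1$ and $1+t=2x/(x+\lambda)$, so
\[
 f(x)=\frac{r(t)-r(-1)}{2}
 =\sum_\nu\Re\frac{c_\nu(1+t)}{(t-\ii\eta_\nu)(1+\ii\eta_\nu)}
 =x\sum_\nu\Re\frac{\mu_\nu}{\eta_\nu(x+\lambda)+\ii(x-\lambda)}
\]
with $\mu_\nu=2\ii c_\nu/(1+\ii\eta_\nu)$.
Since $\M\A^\dagger=\A^\T$, this gives \eqref{eqn:partial}.
\end{proof}

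The scalars $\eta_\nu$ and $\mu_\nu$ depend only on $\gamma$ and $\epsilon$ and can be found by bisection.
We treat them as precomputed.

\subsection{Momentum with several damping rates}
\label{sec:momentum}

Fix $\tau>0$ and consider the system $(\tau\I+\ii\vec{H})\vec{u}=\vec{r}$, where $\vec{H}$ is real symmetric and $\|\vec{H}\|\le1$.
Let $J$ be the least positive integer with $\tau(2^{J+1}-2)\ge100J^2$, and set
\begin{equation}\label{eqn:params}
 \alpha=\frac{1}{\tau(2^{J+1}-2)},\qquad \beta_l=1-2^{-l}\quad(l=1,\ldots,J).
\end{equation}
Minimality gives $2^J\le2+100J^2/\tau$, so $J=O(\log(2+1/\tau))$.
We also have $\alpha\le1/(100J^2)$ and $\alpha\tau\le2^{-J}$.

Starting from zero, we update $J$ momentum buffers by
\begin{equation}\label{eqn:AM}\tag{AM}
 \vec{m}^{(l)}_{k+1}=\beta_l\vec{m}^{(l)}_k+\alpha(\vec{f}_k-\ii\vec{H}\vec{u}_k),
 \qquad
 \vec{u}_k=\sum_{l=1}^J\vec{m}^{(l)}_k .
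\end{equation}
The intended input is $\vec{f}_k=\vec{r}$, but we allow general inputs in order to account for noise later.
In an eigenbasis of $\vec{H}$ the transition matrix is block diagonal, with one $J\times J$ block
\[
 \vec{T}(h)=\operatorname{diag}(\beta_1,\ldots,\beta_J)-\ii\alpha h\vec{1}\vec{1}^\T
\]
for each eigenvalue $h$.
Therefore
\begin{equation}\label{eqn:conv}
 \vec{u}_k=\sum_{t=0}^{k-1}R_{k-t}(\vec{H})\vec{f}_t,
 \qquad R_k(h)=\alpha\vec{1}^\T\vec{T}(h)^{k-1}\vec{1}.
\end{equation}
The blocks are not normal, so we bound their resolvents.
By the Sherman--Morrison formula, for large $|\zeta|$,
\[
 R(\zeta):=\sum_{k\ge1}R_k(h)\zeta^{-k}=\frac{\alpha\phi(\zeta)}{1+\ii\alpha h\phi(\zeta)},
 \qquad
 \phi(\zeta)=\sum_{l=1}^J\frac{1}{\zeta-\beta_l}.
\]

\begin{lemma}\label{lem:scalar}
Let $|h|\le1$, $\rho=1-2^{-J-2}$ and $\Gamma=2^{J+18}J^4$.
Then $R$ is analytic on $|\zeta|\ge\rho$ and satisfies $|R(\zeta)|\le240J^2/(|h|+\tau)$ there.
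Moreover,
\begin{align}
 \sum_{k\ge1}|R_k(h)|^2&\le\frac{480J^2}{|h|+\tau},\label{eqn:gain}\\
 \sum_{k\ge0}\rho^{-2k}\Big|1-(\tau+\ii h)\sum_{t=1}^kR_t(h)\Big|^2&\le\Gamma.\label{eqn:transient}
\end{align}
\end{lemma}

\begin{proof}
Write $\sigma_l=2^{-l}$, $\sigma=\sigma_J$ and $y=|\zeta-1|$.
From $|\zeta|^2\ge1-\sigma/2$ we get $\Re(\zeta-1)\ge-y^2/2-\sigma/4$.
Since $\sigma\le\sigma_l\le1/2$, this implies
\[
 \Re(\zeta-\beta_l)\ge\tfrac34\sigma_l-\tfrac12y^2,
 \qquad
 \tfrac12(y^2+\sigma_l^2)\le|\zeta-\beta_l|^2\le(y+\sigma_l)^2 .
\]
Consequently
\begin{equation}\label{eqn:phi}
 |\phi|\le\frac{2J}{y+\sigma},
 \qquad
 \Re\phi\ge\frac34\sum_l\frac{\sigma_l}{(y+\sigma_l)^2}-J .
\end{equation}

If $\alpha|h\phi|\le1/2$, then $|1+\ii\alpha h\phi|\ge1/2$, so $|R|\le2\alpha|\phi|$ and $|hR|\le1$.

Suppose instead that $\alpha|h\phi|>1/2$.
Then $|\phi|>50J^2$, and so $y+\sigma<1/2$.
Choose $l$ with $\sigma_l\le y+\sigma<2\sigma_l$.
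The corresponding term of the sum in \eqref{eqn:phi} is at least $1/(9\sigma_l)\ge|\phi|/(18J)$.
Thus $\Re\phi\ge|\phi|/(24J)-J\ge|\phi|/(48J)$.
Taking imaginary parts shows $|1+\ii\alpha h\phi|\ge\alpha|h|\Re\phi>0$, and therefore $|R|\le48J/|h|\le96J\alpha|\phi|$.

In both cases the denominator of $R$ is nonzero, $|hR|\le48J$, and $|R|\le192J^2\alpha/(y+\sigma)$.
By the two bounds on $\alpha$, the last inequality gives $\tau|R|\le192J^2$ and $y|R|\le2$.
In particular $|R|\le a:=240J^2/(|h|+\tau)$.

At $\zeta=\mathrm{e}^{\ii\vartheta}$ with $|\vartheta|\le\pi$ we have $y\ge2|\vartheta|/\pi$.
Parseval's identity then gives \eqref{eqn:gain}:
\[
 \sum_k|R_k(h)|^2\le\frac1\pi\int_0^\infty\min\{a,\pi/\vartheta\}^2\,\mathrm{d}\vartheta=2a .
\]
Next, $\alpha\phi(1)=1/\tau$, so $R(1)=1/(\tau+\ii h)$.
The expression inside the modulus in \eqref{eqn:transient} is therefore $(\tau+\ii h)\sum_{t>k}R_t(h)$.
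This is the coefficient of $\zeta^{-k-1}$ in $(\tau+\ii h)(R(1)-R(\zeta))/(\zeta-1)$, a function that is analytic on $|\zeta|\ge\rho$ and bounded by $241J^2/|\zeta-1|$.
The mean of $|\zeta-1|^{-2}$ over the circle $|\zeta|=\rho$ is $1/(1-\rho^2)\le2^{J+2}$.
Parseval's identity on that circle gives \eqref{eqn:transient}.
\end{proof}

\subsection{Preconditioners from randomized linear algebra}

Our method needs a crude approximation of $\Ml$, which does not depend on $\gamma$.

\begin{assumption}\label{asm:P}
The real symmetric matrix $\vec{P}$ satisfies $\Ml\preceq\vec{P}\preceq3\Ml$.
A routine is available that, given $\vec{y}$ and $\xi>0$, runs in time $\Ot(t_P)$ and returns $\vec{x}$ with $\E\|\vec{x}-\vec{P}^{-1}\vec{y}\|_{\vec{P}}^2\le\xi^2\|\vec{y}\|_{\vec{P}^{-1}}^2$.
\end{assumption}

For complex $\vec{y}$ we apply the routine to the real and imaginary parts.
The next proposition is assembled from known results in Appendix~\ref{sec:precond}.

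\begin{proposition}\label{prop:P}
With probability at least $0.99$, Assumption~\ref{asm:P} can be met in each of the following ways.
\begin{enumerate}
\item[(i)] With $t_P=\sqrt{Nd\kappa_\F}$, after setup time $\Ot(N)$.
\item[(ii)] With $t_P=s_\lambda+d_\lambda^2$, after setup time $\Ot(N+d_\lambda^\omega)$.
\item[(iii)] With $t_P=d$, after setup time $\Ot(N)$, if $\A$ is the weighted incidence matrix of a graph.
\end{enumerate}
\end{proposition}

\section{Main results}

From now on Assumption~\ref{asm:P} is in force.
Given weights $w_j>0$ with sum $\Lambda$, let $p_j=w_j/\Lambda$.
At step $k$ we draw a fresh list $S_k$ of $B$ independent indices from this distribution and use
\[
 \M_{S_k}=\frac1B\sum_{j\in S_k}\frac{\vec{a}_j\vec{a}_j^\T}{p_j}
\]
in place of $\M$.
To solve $(\tau\vec{P}+\ii(\M-\lambda\I))\vec{u}=\vec{r}$, we start from zero and iterate
\begin{equation}\label{eqn:MAM}\tag{Minibatch-AM}
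 \vec{m}^{(l)}_{k+1}=\beta_l\vec{m}^{(l)}_k+\alpha\vec{P}^{-1}\big(\vec{r}-\ii(\M_{S_k}-\lambda\I)\vec{u}_k\big),
 \quad
 \vec{u}_k=\sum_l\vec{m}^{(l)}_k ,
\end{equation}
with the parameters \eqref{eqn:params}.
Each step makes one call to the routine of Assumption~\ref{asm:P}, shared by all the buffers.

For the analysis, define
\[
 \vec{H}=\vec{P}^{-1/2}(\M-\lambda\I)\vec{P}^{-1/2},\quad
 \vec{G}=\vec{P}^{-1/2}\Ml\vec{P}^{-1/2},\quad
 \vec{W}_k=\vec{P}^{-1/2}(\M_{S_k}-\M)\vec{P}^{-1/2}.
\]
Then $\|\vec{H}\|\le1$, $\I/3\preceq\vec{G}\preceq\I$ and $\E\vec{W}_k=\vec{0}$.
By \emph{preconditioned coordinates} we mean that iterates are multiplied by $\vec{P}^{1/2}$ and right-hand sides by $\vec{P}^{-1/2}$.

We first bound the minibatch variance in the norm singled out by \eqref{eqn:gain}.

\begin{lemma}\label{lem:variance}
Let $\vec{D}=(|\vec{H}|+\tau\I)^{-1}$ and suppose $w_j\ge\ell_j(\tau)$ for all $j$.
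Then every fixed $\vec{u}$ satisfies
\[
 \E\|\vec{W}_k\vec{u}\|_{\vec{D}}^2\le\frac{\sqrt3\,\Lambda}{B}\|\vec{u}\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\vec{Y}=\vec{P}^{-1/2}|\M-\lambda\I|\vec{P}^{-1/2}$.
Functions of $\M$ commute and $\vec{P}^{-1}\preceq\Ml^{-1}\preceq3\vec{P}^{-1}$, so
\[
 \vec{Y}^2\preceq\vec{P}^{-1/2}(\M-\lambda\I)\Ml^{-1}(\M-\lambda\I)\vec{P}^{-1/2}\preceq3\vec{H}^2 .
\]
The square root is operator monotone, so $\vec{Y}\preceq\sqrt3\,|\vec{H}|$.
Together with $\vec{G}\preceq\I$ this gives $\vec{D}\preceq\sqrt3(\vec{Y}+\tau\vec{G})^{-1}$.
The vectors $\tilde{\vec{a}}_j=\vec{P}^{-1/2}\vec{a}_j$ therefore satisfy $\|\tilde{\vec{a}}_j\|_{\vec{D}}^2\le\sqrt3\,\ell_j(\tau)\le\sqrt3\,\Lambda p_j$.
Bounding the variance of each draw by its second moment,
\[
 \E\|\vec{W}_k\vec{u}\|_{\vec{D}}^2
 \le\frac1B\sum_j\frac{\|\tilde{\vec{a}}_j\|_{\vec{D}}^2\,|\tilde{\vec{a}}_j^\T\vec{u}|^2}{p_j}
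 \le\frac{\sqrt3\,\Lambda}{B}\sum_j|\tilde{\vec{a}}_j^\T\vec{u}|^2 .
\]
It remains to note that $\sum_j\tilde{\vec{a}}_j\tilde{\vec{a}}_j^\T\preceq\vec{G}\preceq\I$.
\end{proof}

The next theorem gives the batch size at which \ref{eqn:MAM} follows its deterministic counterpart.

\begin{theorem}\label{thm:inner}
Let $\tau>0$ and $0<\delta\le1/10$, and suppose $w_j\ge\ell_j(\tau)$ for all $j$.
Choose
\[
 B=\lceil10^5J^2\Lambda\rceil,\qquad
 k_0=\lceil\Gamma\log(2/\delta)\rceil,\qquad
 \xi=\frac{\delta}{4800J^2(1+1/\tau)} .
\]
Let $\hat{\vec{u}}$ be the average of the \ref{eqn:MAM} iterates $\vec{u}_k$ over $k_0\le k<2k_0$, and let $\vec{u}_\star$ be the exact solution.
Then
\[
 \|\E\hat{\vec{u}}-\vec{u}_\star\|_{\vec{P}}\le\delta\|\vec{u}_\star\|_{\vec{P}},
 \qquad
 \E\|\hat{\vec{u}}-\vec{u}_\star\|_{\vec{P}}^2\le\tfrac12\|\vec{u}_\star\|_{\vec{P}}^2 .
\]
\end{theorem}

\begin{remark}
The number of steps is $\Ot(1+1/\tau)$.
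With exact scores, the batch size is
\[
 \Ot\bigg(1+\sum_{i=1}^d\frac{\lambda_i}{|\lambda_i-\lambda|+\tau(\lambda_i+\lambda)}\bigg),
\]
where the $\lambda_i$ are the eigenvalues of $\M$.
It is much larger than $d_\lambda$ only when they cluster at the threshold.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
In preconditioned coordinates $\vec{r}=(\tau\I+\ii\vec{H})\vec{u}_\star$, and the iteration is \ref{eqn:AM} with input
\[
 \vec{f}_t=\vec{r}-\ii\vec{W}_t\vec{u}_t+\vec{e}_t .
\]
Here $\vec{e}_t$ is the error of the preconditioner routine.
Its conditional mean square is at most $\xi^2\|\vec{r}-\ii(\vec{H}+\vec{W}_t)\vec{u}_t\|^2$.
By \eqref{eqn:conv} we may write $\vec{u}_k=\bar{\vec{u}}_k+\vec{n}_k+\vec{v}_k$, with one term for each part of the input.
For a random sequence define the norm
\[
 \tn{\vec{u}}^2=\frac1{k_0}\sum_{k=0}^{2k_0-1}\E\|\vec{u}_k\|^2 ,
\]
which is finite for all the sequences here.
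We bound the three terms in turn.

By \eqref{eqn:transient} and $k_0\ge\Gamma$,
\begin{equation}\label{eqn:meanpart}
 \tn{\bar{\vec{u}}}\le(\sqrt2+1)\|\vec{u}_\star\|,
 \qquad
 \bigg(\frac1{k_0}\sum_{k\ge k_0}\|\bar{\vec{u}}_k-\vec{u}_\star\|^2\bigg)^{1/2}\le\rho^{k_0}\|\vec{u}_\star\|\le\frac\delta2\|\vec{u}_\star\| .
\end{equation}

Each minibatch is independent of the past, so the vectors $\vec{W}_t\vec{u}_t$ are martingale differences.
Hence $\E\vec{n}_k=\vec{0}$ and $\E\|\vec{n}_k\|^2=\sum_{t<k}\E\|R_{k-t}(\vec{H})\vec{W}_t\vec{u}_t\|^2$.
Sum over $k$, exchange the two sums, and apply \eqref{eqn:gain} and then Lemma~\ref{lem:variance}.
This yields
\begin{equation}\label{eqn:noisepart}
 \tn{\vec{n}}^2\le\frac{480J^2}{k_0}\sum_{t<2k_0}\E\|\vec{W}_t\vec{u}_t\|_{\vec{D}}^2
 \le\frac{480\sqrt3J^2\Lambda}{B}\tn{\vec{u}}^2\le\frac1{100}\tn{\vec{u}}^2 .
\end{equation}

Since $\I\preceq(1+\tau)\vec{D}$, Lemma~\ref{lem:variance} also gives $\E\|(\vec{H}+\vec{W}_t)\vec{u}_t\|^2\le(2+\tau)\E\|\vec{u}_t\|^2$.
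As $\|\vec{r}\|\le(1+\tau)\|\vec{u}_\star\|$, it follows that $\tn{\vec{e}}\le2(1+\tau)\xi(\|\vec{u}_\star\|+\tn{\vec{u}})$.
By Lemma~\ref{lem:scalar}, $|R|\le240J^2/\tau$ on the unit circle, and this bounds the $\ell_2$ operator norm of the convolution \eqref{eqn:conv}.
Thus
\begin{equation}\label{eqn:errorpart}
 \tn{\vec{v}}\le\frac{240J^2}{\tau}\tn{\vec{e}}\le\frac\delta{10}\big(\|\vec{u}_\star\|+\tn{\vec{u}}\big).
\end{equation}

Adding the three bounds gives $\tn{\vec{u}}\le2.5\|\vec{u}_\star\|+0.11\tn{\vec{u}}$, so $\tn{\vec{u}}\le3\|\vec{u}_\star\|$.
Then \eqref{eqn:noisepart} and \eqref{eqn:errorpart} give $\tn{\vec{n}}\le0.3\|\vec{u}_\star\|$ and $\tn{\vec{v}}\le0.4\,\delta\|\vec{u}_\star\|$.
By Jensen's inequality, the average of a sequence over $k_0\le k<2k_0$ has root mean square at most its norm $\tn{\cdot}$.
With \eqref{eqn:meanpart}, the bias of $\hat{\vec{u}}$ is therefore at most $0.9\,\delta\|\vec{u}_\star\|$, and its root mean square error is at most $(0.3+0.9\,\delta)\|\vec{u}_\star\|$.
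\end{proof}

We reach high accuracy by iterative refinement.
Because the bias in Theorem~\ref{thm:inner} is small, a constant relative variance is enough, even when the refinement contracts slowly.
Call the weights \emph{$\tau$-admissible} if $\ell_j(\tau)\le w_j\le512\,\ell_j(\tau)$ for all $j$.

\begin{lemma}\label{lem:solver}
Suppose $\tau$-admissible weights are given, where $0<\tau\le2$.
For any $\eta>0$ and any $\vec{c}$, one can compute $\vec{x}$ with $\E\|\vec{x}-\vec{K}_\eta^{-1}\vec{c}\|_{\Ml}^2\le\epsilon^2\|\vec{K}_\eta^{-1}\vec{c}\|_{\Ml}^2$ using $\Ot(1+\tau/\eta)$ passes and expected time
\[
 \Ot\big((1+\tau/\eta)N+(1+1/\eta)(s(\tau)+t_P)\big).
\]
\end{lemma}

\begin{proof}
Let $\tau'=\max\{\tau,2\eta\}$ and $a=\eta/\tau'\le1/2$, and note that $w_j\ge\ell_j(\tau')$.
Start from $\vec{x}=\vec{0}$.
In each round, compute $\vec{r}=\vec{c}-\vec{K}_\eta\vec{x}$, apply Theorem~\ref{thm:inner} with parameters $\tau'$ and $\delta=a/10$, and add $\hat{\vec{u}}$ to $\vec{x}$.

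In preconditioned coordinates let $\vec{z}$ be the current error, so that $\vec{r}=-(\eta\vec{G}+\ii\vec{H})\vec{z}$.
Put $\vec{z}_+=\vec{z}+\vec{u}_\star$ and $\vec{z}'=(\I-a\vec{G})\vec{z}$.
Then $(\tau'\I+\ii\vec{H})\vec{z}_+=\tau'\vec{z}'$.
Taking the real part of the inner product with $\vec{z}_+$ gives $\|\vec{z}_+\|^2=\Re(\vec{z}_+^*\vec{z}')$, or equivalently
\[
 \|\vec{z}_+\|^2+\|\vec{z}_+-\vec{z}'\|^2=\|\vec{z}'\|^2 .
\]
Since $\vec{u}_\star=(\vec{z}_+-\vec{z}')-a\vec{G}\vec{z}$, we obtain
\[
 \|\vec{z}_+\|^2+\tfrac12\|\vec{u}_\star\|^2
 \le\|\vec{z}'\|^2+a^2\|\vec{G}\vec{z}\|^2
 \le\|\vec{z}\|^2-2a(1-a)\,\vec{z}^*\vec{G}\vec{z}
 \le(1-a/3)\|\vec{z}\|^2 .
\]
The new error is $\vec{z}_++(\hat{\vec{u}}-\vec{u}_\star)$.
By Theorem~\ref{thm:inner}, its conditional mean square is at most
\[
 \|\vec{z}_+\|^2+2\delta\|\vec{z}_+\|\|\vec{u}_\star\|+\tfrac12\|\vec{u}_\star\|^2
 \le(1+\sqrt2\,\delta)(1-a/3)\|\vec{z}\|^2\le(1-a/6)\|\vec{z}\|^2 .
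\]
So $\lceil(6/a)\log(3/\epsilon^2)\rceil=\Ot(1+\tau/\eta)$ rounds suffice.

Each round makes $O(1)$ passes and $\Ot(1+1/\tau')$ momentum steps, for a total of $\Ot(1+1/\eta)$ steps.
By \eqref{eqn:score_range}, $\Lambda\ge d_\lambda/3\ge1/6$, so $B=\Ot(\Lambda)$.
The expected number of nonzeros in a minibatch is then $B\sum_jp_j\nnz(\vec{a}_j)=\Ot(s(\tau))$, and a step takes expected time $\Ot(s(\tau)+t_P)$.
\end{proof}

The solver can supply its own weights, one scale at a time.

\begin{lemma}\label{lem:weights}
One can compute weights successively for $\tau=2,1,1/2,\ldots$, as long as $\tau\ge\gamma/2$, so that with probability at least $0.999$ the weights at every level $\tau$ are $\tau$-admissible.
If the earlier levels have succeeded, level $\tau$ takes $\Ot(1)$ passes and expected time $\Ot(N+(s(\tau)+t_P)/\tau)$.
\end{lemma}

\begin{proof}
Let $\vec{c}=\A^\T\vec{g}+\sqrt\lambda\,\vec{g}'$ with $\vec{g},\vec{g}'$ independent standard Gaussian vectors, so that $\vec{c}$ has covariance $\Ml$.
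At level $t=2$ let $\vec{x}=\vec{P}^{-1}\vec{c}$, and at a level $t\le1$ let $\vec{x}=\vec{K}_t^{-1}\vec{c}$.
Put $z_j(t)=\E|\vec{a}_j^\T\vec{x}|^2$.
Then $\ell_j/9\le z_j(2)\le\ell_j$, and
\[
 z_j(t)=\vec{a}_j^\T\Ml^{-1}(t^2\I+\vec{X}^2)^{-1}\vec{a}_j\ge\ell_j/2\qquad(t\le1).
\]

Draw $\Ot(1)$ independent copies of $\vec{c}$ at each level.
Apply chi-squared tail bounds to the real and imaginary parts of $\vec{a}_j^\T\vec{x}$, and take a union bound over $j$ and $t$.
With probability at least $0.9995$, every empirical root mean square of $\vec{a}_j^\T\vec{x}$ lies between $\frac34\sqrt{z_j(t)}$ and $\frac54\sqrt{z_j(t)}$.

We compute the copies of $\vec{x}$ by Assumption~\ref{asm:P} at level $2$, and by Lemma~\ref{lem:solver} with the weights of level $2t$ otherwise.
We have $\E\|\vec{x}\|_{\Ml}^2=O(d/\gamma^2)$, and accuracy costs only logarithmic factors.
By Markov's inequality we can therefore make all errors at most $1/100$ in the $\Ml$ norm, except with probability $0.0005$.
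Such an error changes $\vec{a}_j^\T\vec{x}$ by at most $\sqrt{\ell_j}/100\le0.03\sqrt{z_j(t)}$.
The computed mean squares $\hat z_j(t)$ thus lie in $[z_j(t)/4,4z_j(t)]$.

By \eqref{eqn:score_range}, the weights $18\hat z_j(2)$ are $2$-admissible.
For $\tau\le1$ and $|h|\le1$, write $y=|h|+\tau$.
We claim that
\begin{equation}\label{eqn:dyadic}
 \frac1{4y}\le\sum_{t\in\{1,1/2,\ldots,\tau\}}\frac{t}{t^2+h^2}\le\frac8y .
\end{equation}
For the lower bound, keep one term with $y/2\le t\le y$.
For the upper bound, the terms with $t\ge y/2$ contribute at most $\sum1/t\le4/y$.
Other terms occur only if $|h|>y/2$, and they contribute at most $\sum t/h^2\le4/y$.
Since $\ell_j(\tau)=\vec{a}_j^\T\Ml^{-1}(|\vec{X}|+\tau\I)^{-1}\vec{a}_j$, the bound \eqref{eqn:dyadic} shows that $w_j=16\sum_{\tau\le t\le1}t\hat z_j(t)$ is $\tau$-admissible.
The cost follows from Lemma~\ref{lem:solver} and $s(2\tau)\le s(\tau)$.
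\end{proof}

We can now bound the cost of PCR.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:P}, for any $\tau\in[\gamma,1]$, with probability at least $0.99$ one can compute a $(\gamma,\epsilon)$-solution of \eqref{eqn:pcr} using $\Ot(\tau/\gamma)$ passes and time
\begin{equation}\label{eqn:main}
 \Ot\bigg(\frac{\tau N+s(\tau)+t_P}{\gamma}\bigg).
\end{equation}
The minimum of \eqref{eqn:main} over $\tau\in[\gamma,1]$ can be attained without prior knowledge of $s(\cdot)$.
\end{theorem}

\begin{proof}
Round $\tau$ down to a power of two, which changes \eqref{eqn:main} by a constant factor.
Compute $\tau$-admissible weights by Lemma~\ref{lem:weights}.
Then use Lemma~\ref{lem:solver} to solve the $q$ systems in \eqref{eqn:partial} to relative accuracy $\epsilon/(2000q)$.
We have
\[
 \|\vec{K}_\eta^{-1}\A^\T\vec{b}\|_{\Ml}\le\eta^{-1}\|\A^\T\vec{b}\|_{\Ml^{-1}}\le\eta^{-1}\|\vec{b}\|
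\]
and $|\mu_\nu|\le2\eta_\nu$.
The expected error in \eqref{eqn:partial} is therefore at most $\epsilon\|\vec{b}\|/1000$.
Since $q=\Ot(1)$ and $1/\eta_\nu=\Ot(1/\gamma)$, the number of passes and the expected time are as stated.
Markov's inequality, applied to the error and to the time, proves the first claim.

For the second, let $\hat s(\tau)=d+\sum_jw_j\nnz(\vec{a}_j)$, which lies in $[s(\tau),512s(\tau)]$.
Stop the halving at the first level $\hat\tau\le1$ with $\hat\tau N\le\hat s(\hat\tau)$ or $\hat\tau\le\gamma$.
If $\hat\tau=1$, then $s(\hat\tau)\le2N$.
Otherwise we did not stop at $2\hat\tau$, so $s(\hat\tau)\le2s(2\hat\tau)\le4\hat\tau N$.
In both cases $\hat\tau N+s(\hat\tau)\le5\hat\tau N$.
Now take any $\tau\in[\gamma,1]$.
If $\tau\ge\hat\tau$, then $\hat\tau N\le\tau N$.
If $\tau<\hat\tau$, then $\hat\tau>\gamma$, and so $\hat\tau N\le512s(\hat\tau)\le512s(\tau)$.
\end{proof}

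The least favorable case is a spectrum concentrated at the threshold.
Even there, the result improves on both bounds in \eqref{eqn:prior}.

\begin{corollary}\label{cor:worst}
For every $\lambda$, with probability at least $0.9$, a $(\gamma,\epsilon)$-solution can be computed in either of the times
\[
 \Ot\bigg(N+\frac{\sqrt{Nd\kappa_\F}}{\gamma}\bigg)
 \qquad\text{and}\qquad
 \Ot\bigg(N+d_\lambda^\omega+\frac{\sqrt{Ns_\lambda}+d_\lambda^2}{\gamma}\bigg).
\]
\end{corollary}

\begin{proof}
By \eqref{eqn:score_range}, $s(\tau)\le s_\lambda/\tau$ for $\tau\le1$.
With $\tau=\max\{\gamma,\sqrt{s_\lambda/(2N)}\}$, the bound \eqref{eqn:main} becomes
\begin{equation}\label{eqn:worst}
 \Ot\big(N+(\sqrt{Ns_\lambda}+t_P)/\gamma\big).
\end{equation}
Now use parts (i) and (ii) of Proposition~\ref{prop:P}, and $s_\lambda\le3d\kappa_\F$.
\end{proof}

\subsection{Typical thresholds}

A spectrum cannot concentrate near most thresholds at once.
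Fix $0<\lambda_0\le\|\A\|^2$, and measure sets of thresholds by the uniform distribution on $[\lambda_0/2,\lambda_0]$.
On this interval $d_{\lambda_0}\le d_\lambda\le2d_{\lambda_0}$ and $s_{\lambda_0}\le s_\lambda\le2s_{\lambda_0}$.

\begin{corollary}\label{cor:typical}
Fix $\gamma$.
For at least $99\%$ of $\lambda\in[\lambda_0/2,\lambda_0]$, with probability at least $0.9$, a $(\gamma,\epsilon)$-solution can be computed with $\Ot(1)$ passes in time $\Ot(N+(s_\lambda+t_P)/\gamma)$.
With the preconditioner of Proposition~\ref{prop:P}(ii), the total time is
\[
 \Ot\bigg(N+d_\lambda^\omega+\frac{s_\lambda+d_\lambda^2}{\gamma}\bigg)
 \le\Ot\bigg(N+d_\lambda^\omega+\frac{d\,d_\lambda}{\gamma}\bigg).
\]
\end{corollary}

\begin{proof}
For every $x\ge0$,
\[
 \frac2{\lambda_0}\int_{\lambda_0/2}^{\lambda_0}\frac{\mathrm{d}\lambda}{|x-\lambda|+\gamma(x+\lambda)}\le\frac{12\log(1+1/\gamma)}{x+\lambda_0}.
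\]
Indeed, if $x\ge2\lambda_0$ then $|x-\lambda|\ge(x+\lambda_0)/3$.
If $x<2\lambda_0$ then $x+\lambda_0<3\lambda_0$, and the integral is at most $2\log(1+1/\gamma)$ because $\gamma(x+\lambda)\ge\gamma\lambda_0/2$.

Applying this to the eigenvalues of $\M$ shows that the average of $s(\gamma)$ over $\lambda$ is at most $12\log(1+1/\gamma)s_{\lambda_0}$.
By Markov's inequality, $99\%$ of thresholds satisfy
\begin{equation}\label{eqn:typical}
 s(\gamma)\le1200\log(1+1/\gamma)\,s_\lambda .
\end{equation}
Now apply Theorem~\ref{thm:main} with $\tau=\gamma$.
\end{proof}

A typical threshold also lies in a true spectral gap of relative width about $1/d_\lambda$.
This removes $\gamma$ from the problem.

\begin{corollary}\label{cor:exact}
For at least $98\%$ of $\lambda\in[\lambda_0/2,\lambda_0]$, each of the following can be computed with probability at least $0.9$ in time $\Ot(N+d_\lambda(s_\lambda+t_P))$:
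\begin{enumerate}
\item[(a)] a vector $\vec{x}$ with $\|\vec{x}-\vec{x}_\lambda\|_{\Ml}\le\epsilon\|\vec{b}\|$;
\item[(b)] the solution of $(\M-\lambda\I)\vec{x}=\vec{c}$, to relative error $\epsilon$ in the $\Ml$ norm.
\end{enumerate}
With the preconditioner of Proposition~\ref{prop:P}(ii), the total time is $\Ot(N+d_\lambda s_\lambda+d_\lambda^3)\le\Ot(N+d\,d_\lambda^2)$.
\end{corollary}

\begin{proof}
Let $\gamma_0=1/(2000d_{\lambda_0})$.
An eigenvalue within $\gamma_0\lambda$ of $\lambda$ is at least $\lambda_0/4$, and $\M$ has at most $5d_{\lambda_0}$ eigenvalues that large.
Each of them is within $\gamma_0\lambda$ of $\lambda$ for at most a fraction $4\gamma_0$ of thresholds.
So for $98\%$ of thresholds no eigenvalue is this close and \eqref{eqn:typical} holds at $\gamma_0$.
Fix such a threshold.

The level $2$ weights of Lemma~\ref{lem:weights} determine $d_\lambda$ up to a constant factor.
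We can therefore choose $\gamma\le\gamma_0$ with $\gamma_0/\gamma=O(1)$, and then $s(\gamma)\le(\gamma_0/\gamma)s(\gamma_0)=\Ot(s_\lambda)$.

For (a), any $(\gamma,\epsilon/3)$-filter satisfies
\[
 |f(x)-\mathbf{1}_{x\ge\lambda}|\sqrt{(x+\lambda)/x}\le\sqrt2\,\epsilon/3
\]
at every nonzero eigenvalue $x$ of $\M$.
A $(\gamma,\epsilon/3)$-solution is thus within $\epsilon\|\vec{b}\|$ of $\vec{x}_\lambda$ in the $\Ml$ norm.
Theorem~\ref{thm:main} with $\tau=\gamma$ computes one.

For (b), take $\eta=\gamma/6$ and iterate $\vec{x}\leftarrow\vec{x}+\ii\vec{K}_\eta^{-1}(\vec{c}-(\M-\lambda\I)\vec{x})$.
This multiplies the error by $\eta(\eta\I+\ii\vec{X})^{-1}$, which has norm at most $1/2$ because $|\vec{X}|\succeq(\gamma/3)\I$.
The step itself is no longer than the error in the $\Ml$ norm.
Computing it to relative accuracy $1/4$, by Lemmas~\ref{lem:solver} and~\ref{lem:weights} with $\gamma/2<\tau\le\gamma$, reduces the root mean square error by a factor $3/4$.
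Hence $O(\log(1/\epsilon))$ iterations suffice.
\end{proof}

\begin{corollary}\label{cor:graph}
Let $\vec{L}$ be the Laplacian of a weighted simple graph with $d$ vertices and $n$ edges, and no isolated vertex.
The following hold with probability at least $0.9$.
For every $\lambda$, a $(\gamma,\epsilon)$-filter of $\vec{L}$ can be applied to a vector $\vec{v}$, with error $\epsilon\|\vec{v}\|$, in time $\Ot(n+\sqrt{nd}/\gamma)$.
For $98\%$ of $\lambda\in[\lambda_0/2,\lambda_0]$, one can compute $\vec{\Pi}_\lambda\vec{v}$ with error $\epsilon\|\vec{v}\|$, or $(\vec{L}-\lambda\I)^{-1}\vec{v}$ with relative error $\epsilon$, in time $\Ot(n+d\,d_\lambda)\le\Ot(d^2)$.
\end{corollary}

\begin{proof}
Take $\A$ to be the weighted incidence matrix, so that $\M=\vec{L}$, $N=2n$ and $s_\lambda\le3d$.
Insert Proposition~\ref{prop:P}(iii) into \eqref{eqn:worst} and Corollary~\ref{cor:exact}, with $\vec{b}=\A\vec{v}$, $\vec{c}=\vec{v}$ and $\epsilon$ replaced by $\epsilon/\sqrt{1+\kappa_\F}$.
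\end{proof}

\section{Conclusion}

We have shown that momentum with fresh minibatches can resolve a narrow spectral gap, even though at a typical threshold each minibatch has only $\Ot(d_\lambda)$ rows.
The resulting algorithm improves on both earlier bounds \eqref{eqn:prior} at every threshold.
At most thresholds it separates the gap from the size of the data entirely.

We prove no lower bound, and we do not know whether the term $\sqrt{Ns_\lambda}/\gamma$ is necessary when the spectrum clusters at the threshold.
The analysis is in exact arithmetic, its constants and logarithmic factors are large, and we have not tested the method numerically.
Finding practical parameters for it is a natural next step.

\appendix
\section{Construction of the preconditioners}
\label{sec:precond}

We use four known results.
\begin{enumerate}
\item[(F1)] \emph{Row sampling} \citep{tropp2015,cohen2017}.
Suppose $\tilde\ell_j\ge\ell_j$.
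Form $\tilde\A$ by keeping row $j$ independently with probability $\pi_j=\min\{1,C\tilde\ell_j\log(d/\delta)\}$ and scaling it by $\pi_j^{-1/2}$, where $C$ is an absolute constant.
With probability at least $1-\delta$, $\frac12\Ml\preceq\tilde\A^\T\tilde\A+\lambda\I\preceq\frac32\Ml$.
\item[(F2)] \emph{Accelerated variance reduction} \citep{frostig2015,lin2015,frostig2016}.
A system with matrix $\tilde\A^\T\tilde\A+\lambda\I$ can be solved to any relative mean square error, in the norm of that matrix, in time $\Ot(d+\nnz(\tilde\A)+(\nnz(\tilde\A)\,d\,\|\tilde\A\|_\F^2/\lambda)^{1/2})$.
\item[(F3)] \emph{Sparse embeddings} \citep{cohen2016}.
If $\tilde\A$ has $k$ rows, then in time $\Ot(d+\nnz(\tilde\A))$ one can compute a $k\times\Ot(k)$ matrix $\vec{C}$ such that, with high probability, $\frac12\tilde\A\tilde\A^\T\preceq\vec{C}\vec{C}^\T\preceq\frac32\tilde\A\tilde\A^\T$.
\item[(F4)] \emph{Laplacians} \citep{spielman2011,spielman2014}.
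With high probability, a graph on $d$ vertices can be sparsified in nearly linear time to $\Ot(d)$ edges, preserving its Laplacian within a factor $1\pm\frac12$.
Symmetric diagonally dominant systems can be solved to high accuracy in nearly linear time, after a randomized setup of the same cost that succeeds with high probability.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:P}]
In each case we take $\vec{P}=2(\tilde\A^\T\tilde\A+\lambda\I)$.
Part (iii) is immediate from (F4).

For (i), use (F1) with $\tilde\ell_j=\|\vec{a}_j\|^2/\lambda$.
By Markov's inequality, with probability at least $0.995$ we have $\nnz(\tilde\A)=\Ot(\min\{N,d\kappa_\F\})$ and $\|\tilde\A\|_\F^2=O(\|\A\|_\F^2)$.
Then (F2) gives $t_P=\sqrt{Nd\kappa_\F}$.

For (ii), we follow \citet{kapralov2014}.
Let $\lambda'$ run through the values $2^i\lambda$, from the first that is at least $\|\A\|_\F^2$ down to $\lambda$.
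We maintain constant-factor overestimates of the ridge leverage scores at $\lambda'$, starting from $\|\vec{a}_j\|^2/\lambda'$.
Given these, (F1) and Markov's inequality produce $\tilde\A$ with $k=\Ot(d_\lambda)$ rows and $\Ot(s_\lambda)$ nonzeros.

The Woodbury identity reduces a system in $\tilde\A^\T\tilde\A+\lambda'\I$ to one in $\tilde\A\tilde\A^\T+\lambda'\I$, with a loss of accuracy polynomial in $\kappa_\F$.
By (F3), the latter matrix is within a constant factor of $\vec{C}\vec{C}^\T+\lambda'\I$, which we form and invert in time $\Ot(N+k^\omega)$.
Preconditioned Richardson iteration then solves each system in time $\Ot(s_\lambda+k^2)$.

With $\Ot(1)$ such solves and passes, the Gaussian estimate used at level $2$ of Lemma~\ref{lem:weights} gives the scores at $\lambda'$ within an absolute constant factor.
Halving $\lambda'$ at most doubles them, so the process continues.
There are $O(\log(2\kappa_\F))$ stages, and a union bound completes the proof.
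\end{proof}

\end{document}
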